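# Optimal Generalization Bounds for Coregularized Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coregularization uses unlabeled samples to shrink a two-view kernel class. For two fixed kernels the shrinkage is known up to constants. For learned kernels, the bound of Wu and Hu credits only the smallest shrinkage among the candidate pairs, which may be zero. In this paper, we prove a bound for arbitrary bounded kernel classes whose leading term is the largest coregularized complexity of a single pair. Kernel selection adds a term governed by the top eigenvalue of the coregularized kernel matrices. For classes of finite pseudo-dimension, we make this term explicit and prove a matching lower bound. Above an explicit number of labeled samples, this determines the worst-case generalization gap up to an absolute constant, for every number of unlabeled samples and every coregularization weight.

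## 1. Introduction

Multiple kernel learning selects a kernel from a prescribed class while fitting the predictor [1]. Its supervised generalization theory is well developed [2–6]. Coregularization is a semisupervised method that fits one function per view and penalizes their disagreement on unlabeled samples [7]. Its effect on the Rademacher complexity is known when the kernels are fixed [8–10].

Wu and Hu [11] studied the combination of the two methods. Their bound is the Rademacher chaos complexity of the original kernel classes, minus a gain due to the unlabeled samples. The gain is an infimum over all kernel pairs, so a single unfavorable pair can remove it.

In this paper, we work directly with the coregularized kernel matrices. Let $\tau$ and $\rho$ be their largest normalized trace and eigenvalue, and let $B$ bound the original kernels. Suppose that there are $m$ labeled and $u$ unlabeled samples, that the coregularization weight is $\lambda$, and that the kernel classes have pseudo-dimension $d$. We show that the worst-case complexity term has the order

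$$
\sqrt{\frac{\tau}{m}+\frac{\rho}{m}\left(d\ln\frac{eB}{\rho}+\min\left\{u,\ \frac B\rho,\ d\ln(1+\lambda u\rho)\right\}\right)}.
$$

The upper bound holds for all $m$, and the lower bound holds once $m$ exceeds a constant multiple of $dB/\rho$. The minimum is a cost of combining the two methods: it occurs neither for fixed kernels nor in supervised kernel learning.

Section 2 fixes the notation, and Section 3 reviews earlier results. Section 4 states the bounds, which are proved in Section 5. Section 6 compares them with existing work, and Section 7 concludes.

## 2. Notations and Definitions

We use the following conventions.

- (i) $\mathbb N_n=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive absolute constants that may change between occurrences. Suprema are assumed measurable.
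- (ii) The labeled samples $(x_i,y_i)$, $i\in\mathbb N_m$, are i.i.d. with law $P$ and empirical measure $P_m$. The unlabeled samples $x_{m+1},\dots,x_{m+u}$ are drawn independently from the marginal of $P$ on $\mathcal X$. The vector $\sigma$ consists of $m$ independent uniform signs.
- (iii) $\mathcal K,\mathcal K'$ are classes of positive semidefinite kernels whose diagonals are bounded by $\kappa^2,\kappa'^2$, and $\Theta=\mathcal K\times\mathcal K'$. The regularization parameters are $\gamma_1,\gamma_2>0$ and $\lambda\ge0$. We fix $B\ge\kappa^2/\gamma_1+\kappa'^2/\gamma_2$.
- (iv) The loss $L(t,y)\ge0$ satisfies $L(0,y)\le1$ and is $\Lambda$-Lipschitz in $t$ for $|t|\le\sqrt B/2$. On this range, put $b=\sup|L(t,y)-L(0,y)|\le\Lambda\sqrt B/2$. Let $\omega=\sup_yL(0,y)-\inf_yL(0,y)$. For losses of the form $\phi(yt)$, we have $\omega=0$.

For $\theta=(K^1,K^2)\in\Theta$, let $\mathcal H_\theta$ consist of the pairs $(f^1,f^2)$ in the corresponding reproducing kernel Hilbert spaces such that

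$$
\gamma_1\|f^1\|_{K^1}^2+\gamma_2\|f^2\|_{K^2}^2+\lambda\sum_{i=m+1}^{m+u}\big(f^1(x_i)-f^2(x_i)\big)^2\le1. \tag{1}
$$

As in [11], the predictor is chosen from

$$
\widehat{\mathcal H}=\{(f^1+f^2)/2:\ (f^1,f^2)\in\mathcal H_\theta,\ \theta\in\Theta\}.
$$

By the Cauchy–Schwarz inequality, these functions are bounded by $\sqrt B/2$. We study the generalization gap

$$
\Delta=\sup_{f\in\widehat{\mathcal H}}\Big\{E_P L(f(X),Y)-\frac1m\sum_{i\in\mathbb N_m}L(f(x_i),y_i)\Big\}.
$$

**Definition 1 (Coregularized Kernel Matrix [8, 9]).** Put $S=K^1/\gamma_1+K^2/\gamma_2$ and $D=K^1/\gamma_1-K^2/\gamma_2$. Subscripts $M$ and $U$ denote evaluation on the labeled and unlabeled inputs. Define

$$
G_\lambda(\theta)=\frac1m\Big(S_{MM}-\lambda D_{MU}(I+\lambda S_{UU})^{-1}D_{UM}\Big).
$$

From these matrices we form

$$
\tau=\sup_\theta\operatorname{tr}G_\lambda(\theta),\qquad
\rho=\sup_\theta\|G_\lambda(\theta)\|,\qquad
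\mathcal C=E_\sigma\sup_\theta\sigma^TG_\lambda(\theta)\sigma .
$$

They satisfy $0\le\rho\le\tau\le B$. If $\rho=0$, then $\mathcal C=0$, and all products with a factor $\rho$ are read as zero.

**Definition 2 (Entropy of the Kernel Classes).** Let

$$
Z(\theta)=\begin{pmatrix}S_{MM}/m& D_{MU}/\sqrt{mu}\\ D_{UM}/\sqrt{mu}&S_{UU}/u\end{pmatrix},
$$

with only the first block present when $u=0$. Let $H(\varepsilon)$ be the logarithm of the least number of sets of operator-norm diameter at most $\varepsilon$ that cover $Z(\Theta)$. Put

$$
J(s)=\int_0^1\sqrt{1+H(st^2)}\,dt .
$$

The function $J$ is finite, nonincreasing, at least $1$, and independent of $\lambda$.

**Definition 3 (Pseudo-Dimension [2]).** The pseudo-dimension of $\mathcal K$ is the largest $n$ for which there are pairs $(x_i,x_i')$ and thresholds $a_i$ such that $(\mathbf 1[K(x_i,x_i')>a_i])_{i\in\mathbb N_n}$ takes all $2^n$ values as $K$ ranges over $\mathcal K$.

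We need four published results.

**Lemma 1.**

(a) [12, Theorem 2.1] *Let a class of functions $g$ have values in $[-b,b]$ and variances at most $V>0$. For $\zeta>0$ and $0<\alpha\le1/3$, with probability at least $1-2e^{-\zeta}$,*

$$
\sup_g(Pg-P_mg)\le2\frac{1+\alpha}{1-\alpha}E_\sigma\sup_g\frac1m\sum_i\sigma_ig(x_i,y_i)+\sqrt{\frac{2V\zeta}m}+\frac{Cb\zeta}{\alpha m}.
$$

(b) [13, Corollary 3.3 and (2.1)] *Let a set $\mathcal A$ of matrices have Frobenius norms at most $a_F$, operator norms at most $a$, and operator-norm covering numbers $N(t)$. With $\mathcal I=\int_0^a\sqrt{\ln N(t)}\,dt$,*

$$
E_\sigma\sup_{A\in\mathcal A}|A\sigma|^2\le a_F^2+C(\mathcal I^2+a_F\mathcal I+a_Fa).
$$

(c) [14] *For any probability measure and $0<\alpha\le1$, a $[0,1]$-valued class of pseudo-dimension at most $d$ is covered by at most $e(d+1)(2e/\alpha)^d$ balls of $L_1$-radius $\alpha$.*

(d) [15, Theorem 4.6.1] *With probability at least $1-2e^{-t^2}$, an $N\times n$ matrix of independent uniform signs has its $n$th singular value at least $\sqrt N-C(\sqrt n+t)$.*

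## 3. Related Work

For a single pair of kernels, Rosenberg and Bartlett [8] showed that the Rademacher complexity of $\widehat{\mathcal H}$ has order $\sqrt{\tau/m}$. Sindhwani and Rosenberg [9] identified the reproducing kernel behind this formula, and Maillard and Vayatis [10] treated many views.

In supervised kernel learning, Srebro and Ben-David [2] gave margin bounds in terms of the pseudo-dimension. Ying and Campbell [3] introduced the chaos complexity

$$
\mathcal U_m(\mathcal K)=E_\sigma\sup_{K\in\mathcal K}\frac1m\sum_{i<j}\sigma_i\sigma_jK(x_i,x_j),
$$

written here in the form used in [11]. Lei and Ding [4] refined its estimation. For convex combinations of $p$ kernels, Cortes et al. [5] obtained the order $\sqrt{B\ln p/m}$. Maurer et al. [6] showed that the cost $\ln p$ need only be multiplied by the top eigenvalue. The division of our bound into a trace term and an eigenvalue term follows theirs.

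The closest result is Theorem 1 of Wu and Hu [11]. Take $B=\kappa^2/\gamma_1+\kappa'^2/\gamma_2$. In our notation, it states that with probability at least $1-\delta$,

$$
\Delta\le L^{\rm loc}_{\sup}\sqrt{\frac Qm}+3L_{\sup}\sqrt{\frac{\ln(2/\delta)}{2m}}, \tag{2}
$$

where

$$
Q=\frac{2\,\mathcal U_m(\mathcal K)}{\gamma_1}+\frac{2\,\mathcal U_m(\mathcal K')}{\gamma_2}+B-E_\sigma\inf_\theta\sigma^T\big(G_0(\theta)-G_\lambda(\theta)\big)\sigma .
$$

Here $L^{\rm loc}_{\sup}$ and $L_{\sup}$ are the Lipschitz constant and the supremum of the loss on an interval containing $[-\sqrt B,\sqrt B]$. Thus we may take $\Lambda\le L^{\rm loc}_{\sup}$, and $b,\omega\le L_{\sup}$.

*Remark 1.* In the printed statement in [11], the last term of $Q$ carries an extra factor $\sqrt m$, which can make the radicand negative. Inequality (2) is what follows from Equation (53) of that paper.

The supervised pseudo-dimension bounds cannot simply be applied to the coregularized kernels. These kernels involve the inverse of a $u\times u$ matrix that depends on $\theta$, and they need not inherit the pseudo-dimension of $\mathcal K$ and $\mathcal K'$. The question is how much this dependence costs.

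## 4. Generalization Bounds

**Theorem 1.** *Let $\delta\in(0,1)$, $\eta\in(0,1]$, and $\zeta=\ln(4/\delta)$. With probability at least $1-\delta$,*

$$
\Delta\le(1+\eta)\Lambda\sqrt{\frac{\mathcal C}m}+C\min\{b,\Lambda\sqrt\rho\}\sqrt{\frac\zeta m}+\frac{Cb\zeta}{\eta m}+\omega\sqrt{\frac\zeta{2m}}. \tag{3}
$$

*Moreover, on every sample,*

$$
\sqrt{\mathcal C}\le(1+\eta)\sqrt\tau+C\sqrt{\frac\rho\eta}\,\min\left\{J\Big(\frac{\rho}{1+\lambda u\rho}\Big),\ J(\rho)+\sqrt{\min\{u,B/\rho\}}\right\}. \tag{4}
$$

For $d\ge1$ and $0<\rho\le B$, define

$$
\Psi(\rho)=d\ln\frac{eB}\rho+\min\Big\{u,\ \frac B\rho,\ d\ln(1+\lambda u\rho)\Big\}.
$$

**Corollary 1.** *If $\mathcal K$ and $\mathcal K'$ have pseudo-dimension at most $d$, then with probability at least $1-\delta$,*

$$
\Delta\le(1+\eta)\Lambda\sqrt{\frac\tau m}+C\Lambda\sqrt{\frac{\rho\,(\Psi(\rho)+\zeta)}{\eta m}}+\frac{Cb\zeta}{\eta m}+\omega\sqrt{\frac\zeta{2m}}. \tag{5}
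$$

The next theorem shows that (5) is optimal.

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Fix integers $d\ge1$ and $u\ge0$, and numbers $\lambda\ge0$, $\gamma_1,\gamma_2>0$, $0<\rho_0\le\tau_0\le B$, and $0<\delta\le1/8$. Suppose that*

$$
m\ge C_0\big(d+\ln(1/\delta)\big)B/\rho_0. \tag{6}
$$

*Take the hinge loss $L(t,y)=\max\{0,1-yt/\sqrt B\}$, with $\Lambda=B^{-1/2}$. Then there are a finite set $\mathcal X$, a law $P$ on $\mathcal X\times\{\pm1\}$, and classes $\mathcal K,\mathcal K'$ of pseudo-dimension at most $d$ with $\kappa^2/\gamma_1+\kappa'^2/\gamma_2\le B$, such that with probability greater than $\delta$,*

$$
\tau\le\tau_0,\qquad\rho\le\rho_0,\qquad
\Delta\ge c\Lambda\sqrt{\frac{\tau_0+\rho_0\big(\Psi(\rho_0)+\ln(1/\delta)\big)}m}. \tag{7}
$$

*Remark 2.* The function $\rho\Psi(\rho)$ is nondecreasing. For the hinge loss $\omega=0$, and (6) gives $b\zeta/m\le C\Lambda\sqrt{\rho_0\zeta/m}$. By Corollary 1, if $c$ is replaced by a large absolute constant, the event (7) has probability at most $\delta$ for all admissible laws and classes. The two bounds therefore match simultaneously in $m,u,\lambda,d,B,\tau_0,\rho_0$, and $\delta$.

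For convex combinations of finitely many kernels, there is also an estimate in terms of $\tau$ alone, which can be inserted into (3).

**Proposition 1.** *If each of $\mathcal K,\mathcal K'$ is the convex hull of $p\ge2$ kernels, then $\tau\le\mathcal C\le e\lceil\ln p\rceil\,\tau$ on every sample.*

## 5. Proofs

Lemmas 2–4 prepare the upper bounds. Identity (8) is essentially the computation in [8, 9].

**Lemma 2.** *We have $Z(\theta)\succeq0$. For every $\mathbf v\in\mathbb R^m$,*

$$
m\,\mathbf v^TG_\lambda(\theta)\mathbf v=\sup_{(f^1,f^2)\in\mathcal H_\theta}\Big(\sum_{i\in\mathbb N_m}v_i(f^1+f^2)(x_i)\Big)^2 \tag{8}
$$

*and*

$$
\mathbf v^TG_\lambda(\theta)\mathbf v=\min_{\mathbf a\in\mathbb R^u}\left\{\begin{pmatrix}\mathbf v\\ \sqrt{\lambda u}\,\mathbf a\end{pmatrix}^{T}Z(\theta)\begin{pmatrix}\mathbf v\\ \sqrt{\lambda u}\,\mathbf a\end{pmatrix}+|\mathbf a|^2\right\}. \tag{9}
$$

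*The minimizer in (9) is linear in $\mathbf v$.*

*Proof.* Give the product of the two Hilbert spaces the squared norm $\gamma_1\|f^1\|_{K^1}^2+\gamma_2\|f^2\|_{K^2}^2$. Let $\Phi_+$ evaluate $f^1+f^2$ on the labeled inputs, and let $\Phi_-$ evaluate $f^1-f^2$ on the unlabeled inputs. The reproducing property gives

$$
\Phi_+\Phi_+^*=S_{MM},\qquad\Phi_+\Phi_-^*=D_{MU},\qquad\Phi_-\Phi_-^*=S_{UU}.
$$

Hence $Z(\theta)$ is a Gram matrix.

The set $\mathcal H_\theta$ is the unit ball of the quadratic form $I+\lambda\Phi_-^*\Phi_-$. The supremum in (8) is therefore $\mathbf v^T\Phi_+(I+\lambda\Phi_-^*\Phi_-)^{-1}\Phi_+^*\mathbf v$. Now (8) follows from

$$
(I+\lambda\Phi_-^*\Phi_-)^{-1}=I-\lambda\Phi_-^*(I+\lambda S_{UU})^{-1}\Phi_- .
$$

The expression minimized in (9) equals

$$
\mathbf v^TS_{MM}\mathbf v/m+2\sqrt{\lambda/m}\;\mathbf v^TD_{MU}\mathbf a+\mathbf a^T(I+\lambda S_{UU})\mathbf a .
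$$

Its minimizer is $\mathbf a=-\sqrt{\lambda/m}\,(I+\lambda S_{UU})^{-1}D_{UM}\mathbf v$, and substitution gives (9). ∎

**Lemma 3.** *For all $\theta,\theta'\in\Theta$,*

$$
\|G_\lambda(\theta)-G_\lambda(\theta')\|\le(1+\lambda u\rho)\,\|Z(\theta)-Z(\theta')\| .
$$

*Proof.* Let $|\mathbf v|=1$, and let $\mathbf a$ be the minimizer in (9) for $\theta$. Since $Z(\theta)\succeq0$, we have $|\mathbf a|^2\le\mathbf v^TG_\lambda(\theta)\mathbf v\le\rho$. Using the same $\mathbf a$ for $\theta'$ gives

$$
\mathbf v^TG_\lambda(\theta')\mathbf v\le\mathbf v^TG_\lambda(\theta)\mathbf v+(1+\lambda u\rho)\|Z(\theta)-Z(\theta')\|.
$$

Exchanging $\theta$ and $\theta'$ completes the proof. ∎

**Lemma 4.** *Let $F(\theta)\succeq0$ satisfy $\operatorname{tr}F(\theta)\le T$, $\|F(\theta)\|\le r$, and $\|F(\theta)-F(\theta')\|\le M\|Z(\theta)-Z(\theta')\|$, where $r,M>0$. Then*

$$
\Big(E_\sigma\sup_\theta\sigma^TF(\theta)\sigma\Big)^{1/2}\le\sqrt T+C\sqrt r\,J(r/M).
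$$

*Proof.* Apply Lemma 1(b) to the matrices $F(\theta)^{1/2}$, with $a_F=\sqrt T$ and $a=\sqrt r$. Positive semidefinite matrices satisfy $\|F^{1/2}-F'^{1/2}\|\le\|F-F'\|^{1/2}$ [16, Theorem X.1.1]. A subset of $Z(\Theta)$ of diameter at most $t^2r/M$ thus corresponds to square roots of diameter at most $t\sqrt r$.

Both $\mathcal I$ and $a$ are consequently at most $g=\sqrt rJ(r/M)$. The expectation is at most $T+C(g^2+2g\sqrt T)$, which proves the claim. ∎

*Proof of Theorem 1.* We first prove (3), assuming $b>0$ since otherwise only Hoeffding's inequality is needed. Condition on the unlabeled samples, which fixes $\widehat{\mathcal H}$. Put $g_f(x,y)=L(f(x),y)-L(0,y)$.

The contraction inequality [17, Theorem 7], identity (8), and Jensen's inequality give

$$
E_\sigma\sup_f\frac1m\sum_i\sigma_ig_f(x_i,y_i)\le\Lambda E_\sigma\sup_f\frac1m\sum_i\sigma_if(x_i)\le\frac\Lambda2\sqrt{\frac{\mathcal C}m}.
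$$

Identity (8) also gives $P_mf^2\le\rho/4$, so $P_mg_f^2\le\min\{b^2,\Lambda^2\rho\}$.

Let $V_0=\sup_fPg_f^2$, and fix $f_0$ with $Pg_{f_0}^2\ge V_0/2$. By Bernstein's inequality for the single function $g_{f_0}^2$, with probability at least $1-e^{-\zeta}$ we have $Pg_{f_0}^2\le2P_mg_{f_0}^2+Cb^2\zeta/m$. On this event,

$$
V_0\le4\min\{b^2,\Lambda^2\rho\}+Cb^2\zeta/m .
$$

Apply Lemma 1(a) with $V=V_0+b^2/m$ and $\alpha=\eta/3$, so that $(1+\alpha)/(1-\alpha)\le1+\eta$. Finally, Hoeffding's inequality gives $(P-P_m)L(0,\cdot)\le\omega\sqrt{\zeta/(2m)}$ with probability at least $1-e^{-\zeta}$. The failure probabilities sum to $4e^{-\zeta}=\delta$, which proves (3).

We now prove (4), assuming $\rho>0$. The first entry of the minimum follows from Lemmas 3 and 4 with $F=G_\lambda$.

For the second entry, we truncate the spectrum of $G_0$, as in the local analysis of a single kernel [18]. Put $r=\rho/\eta$ and

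$$
F=rG_0(G_0+rI)^{-1}=rI-r^2(G_0+rI)^{-1}.
$$

Diagonalizing $G_0$ shows that $\mathbf v^TF\mathbf v=\min_{\mathbf w}\{\mathbf w^TG_0\mathbf w+r|\mathbf v-\mathbf w|^2\}$. Since $0\preceq G_\lambda\preceq G_0$ and $G_\lambda\preceq\rho I$, every $\mathbf w$ satisfies

$$
\mathbf v^TG_\lambda\mathbf v\le(1+\eta)\,\mathbf w^TG_0\mathbf w+(1+\eta^{-1})\rho\,|\mathbf v-\mathbf w|^2.
$$

Hence $G_\lambda\preceq(1+\eta)F$. Also $\|F\|\le r$, and the resolvent identity gives

$$
\|F(\theta)-F(\theta')\|\le\|G_0(\theta)-G_0(\theta')\|\le\|Z(\theta)-Z(\theta')\|.
$$

The matrix $G_0-G_\lambda$ has rank at most $u$. By Weyl's inequalities, the eigenvalues of $G_0$ after the largest $u$ sum to at most $\tau$. Thus

$$
\operatorname{tr}F\le\min\{\tau+ur,\ B\}\le\tau+r\min\{u,B/\rho\}.
$$

Lemma 4 with $M=1$, together with $J(r)\le J(\rho)$, completes the proof. ∎

*Proof of Corollary 1.* Give labeled inputs the weight $w_i=1/m$ and unlabeled inputs the weight $w_i=1/u$. The total weight is at most $2$. Let $\mu$ be the probability measure proportional to these weights. The entries of $Z(\theta)$ are

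$$
\sqrt{w_iw_j}\,\big(K^1(x_i,x_j)/\gamma_1\pm K^2(x_i,x_j)/\gamma_2\big),
$$

with signs independent of $\theta$.

For each view $v$, apply Lemma 1(c) under $\mu\otimes\mu$ to the $[0,1]$-valued functions $(K^v/\gamma_v+B)/(2B)$. Two of these functions in one ball of $L_1$-radius $\alpha$ are within $\sqrt{2\alpha}$ in $L_2$. Their contributions to $Z$ then differ by at most $4B\sqrt{2\alpha}$ in Frobenius norm. Taking $\alpha=\varepsilon^2/(128B^2)$ and the product of the two covers gives

$$
H(\varepsilon)\le Cd\ln(eB/\varepsilon),\qquad0<\varepsilon\le B .
$$

It follows that $J(s)^2\le Cd\ln(eB/s)$ for $0<s\le B$. The square of the minimum in (4) is therefore at most $C\Psi(\rho)$. Apply Theorem 1 with $\eta/3$ in place of $\eta$. ∎

Two elementary lemmas prepare the lower bound. The second is a case of the usual method of counting sign patterns; see [19].

**Lemma 5.** *If $\Sigma_N$ is a sum of $N$ independent uniform signs and $q\in\mathbb N_N$, then $\Pr(\Sigma_N\ge\sqrt{Nq/8})>e^{-3q}$.*

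*Proof.* Since $E\Sigma_n^4\le3n^2$, symmetry and the Paley–Zygmund inequality give $\Pr(\Sigma_n\ge\sqrt n/2)\ge3/32>e^{-3}$. Split the signs into $q$ groups of size at least $N/(2q)$, and apply this to each group. ∎

**Lemma 6.** *Let kernels $K_\vartheta$ be indexed by a subset of $\mathbb R^k$. Suppose that, for every $x,x'$ and $a$, whether $K_\vartheta(x,x')>a$ is determined by the signs, in $\{-,0,+\}$, of two affine functions of $\vartheta$. Then the pseudo-dimension is less than $7k$.*

*Proof.* Let $N(n,k)$ be the largest number of sign patterns of $n$ affine functions on $\mathbb R^k$. A new hyperplane splits a cell into at most three parts, and only if it meets that cell. So $N(n,k)\le N(n-1,k)+2N(n-1,k-1)$. By induction,

$$
N(n,k)\le\sum_{i\le k}2^i\binom ni\le(2en/k)^k\qquad(n\ge k).
$$

Shattering $7k$ pairs would require $128^k\le N(14k,k)\le(28e)^k$, which is false. ∎

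*Proof of Theorem 2.* By rescaling the kernels in each view, we may assume $\gamma_1=\gamma_2=1$. In every construction, $Y$ is a uniform sign independent of $X$. The loss is affine on the range of $\widehat{\mathcal H}$, so

$$
\Delta=\Lambda W,\qquad W=\sup_{f\in\widehat{\mathcal H}}\frac1m\sum_iy_if(x_i).
$$

Put $R=\min\{u,B/\rho_0,d\ln(1+\lambda u\rho_0)\}$. It suffices to give a construction for whichever is largest among

$$
\tau_0,\qquad\rho_0\ln(1/\delta),\qquad\rho_0d\ln(eB/\rho_0),\qquad\rho_0R .
$$

Let $k=\max\{1,\lfloor d/7\rfloor\}$, so that $d/14\le k\le d$. For $x\in\mathcal X$, let $N_x$ be the number of labeled samples at $x$, and let $Y_x$ be the sum of their labels.

*Step 1: the term $\tau_0$.* Let $X$ be uniform on $m^2$ points. Let both classes consist of the kernel $(\tau_0/2)\mathbf 1[x=x']$, so that $D=0$. With probability at least $1/2$, the labeled inputs are distinct. Then $G_\lambda=\tau_0I/m$, so $\tau=\tau_0$ and $\rho=\tau_0/m\le\rho_0$. By (8), $W=\frac12\sqrt{\tau_0/m}$.

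*Step 2: the term $\rho_0\ln(1/\delta)$.* If $\ln(1/\delta)<3$, Step 1 suffices. Otherwise, let both classes consist of the constant kernel $\rho_0/2$. Then $\tau=\rho=\rho_0$ and $W=\sqrt{\rho_0}\,|\sum_iy_i|/(2m)$. Apply Lemma 5 with $q=\lfloor\ln(1/\delta)/3\rfloor$.

*Step 3: the term $\rho_0d\ln(eB/\rho_0)$.* Put $T=\lceil21\sqrt{B/\rho_0}\rceil$ and $\beta=\rho_0T/80$, so that $2\beta\le B$. Let $X$ be uniform on $\mathbb N_k\times\mathbb N_T$. For $t\in\{0,\dots,T\}^k$, define

$$
h_t(j,a)=\mathbf 1[t_j=a],\qquad K_t(x,x')=\beta h_t(x)h_t(x').
$$

Let both classes be $\{K_t\}$. The value $K_t((j,a),(j',a'))$ is determined by the signs of $t_j-a$ and $t_{j'}-a'$. If $k\ge2$, Lemma 6 bounds the pseudo-dimension by $7k\le d$. If $k=1$, the kernels are nonnegative with disjoint supports, and the pseudo-dimension is at most $1$.

Each $N_x$ has mean $n=m/(kT)$ and variance at most $n$. By (6), $n\ge400T$ when $C_0$ is large. Call the block $j$ *balanced* if $N_{(j,a)}\ge n/2$ for all $a$. Chebyshev's inequality shows that each block is balanced with probability at least $1-4T/n\ge0.99$. Also, $E\max_aN_{(j,a)}\le n+\sqrt{Tn}\le2n$.

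By Markov's inequality, with probability at least $0.93$, at least half of the blocks are balanced and $\sum_j\max_aN_{(j,a)}\le40kn$. On this event,

$$
\rho\le\tau\le\sup_\theta\operatorname{tr}G_0(\theta)\le80\beta kn/m=\rho_0 .
$$

Condition on such inputs, and put $q=\lfloor(\ln T)/3\rfloor\ge1$. By Lemma 5, each point of a balanced block satisfies $Y_x\ge\sqrt{nq}/4$ with probability at least $1/T$, independently of the others. Each balanced block thus contains such a point with probability greater than $1/2$. With conditional probability at least $1/2$, at least $k/4$ blocks contain one.

Let $t$ select one such point in each of those blocks, with $t_j=0$ elsewhere. The pair $f^1=f^2=\sqrt{\beta/2}\,h_t$ satisfies (1). Since $q\ge\frac1{12}\ln(eB/\rho_0)$, with overall probability greater than $1/8$ we have

$$
W\ge\sqrt{\frac\beta2}\,\frac{k\sqrt{nq}}{16m}\ge c\sqrt{\frac{\rho_0d\ln(eB/\rho_0)}m}.
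$$

*Step 4: the term $\rho_0R$.* Let $C_1\ge144$ be a sufficiently large absolute constant. If $R<2C_1d\ln(eB/\rho_0)$, Step 3 suffices. Otherwise, put $\ell=\lfloor R/(C_1d)\rfloor$ and $r=k\ell$. Then $\ell\ge\ln(eB/\rho_0)$, and

$$
\frac R{28C_1}\le r\le\frac B{\rho_0},\qquad k\le e^{\ell-1},\qquad u\ge C_1k\ell,\qquad\lambda u\rho_0\ge e^{C_1\ell}-1. \tag{10}
$$

We construct kernels indexed by $r$ signs. The signs enter the kernel values through a perturbation too small to raise the pseudo-dimension above $d$, and the disagreement penalty amplifies that perturbation.

*(a) The kernels.* Let $\mathcal X$ be the disjoint union of $\mathcal X_0=\mathbb N_k\times\mathbb N_\ell$ and two copies $\mathcal X_1,\mathcal X_2$ of $\mathbb N_k\times\{\pm1\}^\ell$. Each part has probability $1/3$, spread uniformly.

Let $\pi$ be a bijection from $\{\pm1\}^\ell$ onto the first $2^\ell$ primes, and let $\pi_*$ be the largest of them. The $n$th prime is at most $n^2$ for $n\ge2$, so $\pi_*\le4^\ell$. Set

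$$
\beta=\rho_0/16,\qquad\varepsilon=1/(2r\pi_*).
$$

By (10), $\varepsilon^{-2}\le e^{7\ell}$ and $384k\le e^{6\ell}$. Hence

$$
\lambda u\beta\varepsilon^2\ge24k. \tag{11}
$$

Fix a view $v\in\{1,2\}$ and $s=(s_1,\dots,s_k)\in(\{\pm1\}^\ell)^k$. To coefficients $(w,\alpha,\xi)\in(\mathbb R^\ell)^k\times\mathbb R\times\mathbb R$, associate the function

$$
f(x)=\begin{cases}
\sqrt{\beta r}\,w_{j,i},&x=(j,i)\in\mathcal X_0,\\[2pt]
\sqrt\beta\,\big[\varepsilon\langle z,\sqrt r\,w_j-\alpha s_j\rangle+\xi\,\pi(s_j)/\pi_*\big],&x=(j,z)\in\mathcal X_v,\\[2pt]
0,&x\in\mathcal X_{3-v}.
\end{cases} \tag{12}
$$

Write this as $\langle(w,\alpha,\xi),\phi_s^v(x)\rangle$, and put $K_s^v(x,x')=\langle\phi_s^v(x),\phi_s^v(x')\rangle$. The Hilbert space of $K_s^v$ consists of the functions (12), normed by the least Euclidean norm of their coefficients.

Take $\mathcal K=\{K_s^1\}$ and $\mathcal K'=\{K_s^2\}$. The diagonal of $K_s^v$ equals $\beta r$ on $\mathcal X_0$ and is at most $2\beta$ elsewhere. Thus $\kappa^2+\kappa'^2\le4\beta r\le B$.

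*(b) The pseudo-dimension.* The value $K_s^v(x,x')$ depends on $s$ only when $x=(j,z)$ and $x'=(j',z')$ both lie in $\mathcal X_v$. In that case it equals a term independent of $s$ plus

$$
\frac\beta{\pi_*^2}\big[\pi(s_j)\pi(s_{j'})+\chi\big],\qquad
\chi=\frac{\langle z,s_j\rangle\langle z',s_{j'}\rangle}{4r^2},\qquad|\chi|\le\frac14 .
$$

A threshold comparison therefore has the form $\pi(s_j)\pi(s_{j'})+\chi>a$. Let $n$ be a positive integer nearest to $a$. The comparison is true if $\pi(s_j)\pi(s_{j'})>n$, and false if $\pi(s_j)\pi(s_{j'})<n$. If the product equals $n$, unique factorization and the sign of $\pi(s_j)-\pi(s_{j'})$ determine $(s_j,s_{j'})$, and hence $\chi$.

With $\vartheta_j=\ln\pi(s_j)$, the comparison is thus determined by the signs of $\vartheta_j+\vartheta_{j'}-\ln n$ and $\vartheta_j-\vartheta_{j'}$. If $k\ge2$, Lemma 6 bounds the pseudo-dimension by $d$. If $k=1$, the kernels are pointwise nondecreasing in $\pi(s_1)$, so the pseudo-dimension is at most $1$.

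*(c) The trace.* Let $\mathcal E$ be the event that, for every $v\in\{1,2\}$ and $j\in\mathbb N_k$,

$$
\sum(z,1)(z,1)^T\succeq\frac u{24k}I_{\ell+1}, \tag{13}
$$

where the sum runs over the unlabeled samples of the form $(j,z)\in\mathcal X_v$.

The number $N$ of summands is binomial with mean $u/(3k)$. By Chernoff's bound and (10), $N\ge u/(6k)\ge C_1\ell/6$ except with probability $e^{-6\ell}$. Multiplying each vector $(z,1)$ by an independent sign leaves the sum unchanged and makes all coordinates independent uniform signs. For large $C_1$, Lemma 1(d) with $t^2=6\ell$ then bounds the least singular value below by $\sqrt N/2$, which gives (13). A union bound yields

$$
\Pr(\mathcal E^c)\le6ke^{-6\ell}\le6e^{-6}<0.02 .
$$

Assume $\mathcal E$, and let $(f^1,f^2)$ satisfy (1) for any pair $(K_s^1,K_{s'}^2)$. Represent $f^1$ by coefficients of norm at most $1$, and put $g_j=\sqrt r\,w_j-\alpha s_j$. Since $f^2$ vanishes on $\mathcal X_1$, inequalities (1), (13), and (11) give

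$$
1\ge\lambda\beta\frac u{24k}\varepsilon^2|g_j|^2\ge|g_j|^2 .
$$

On $\mathcal X_0$, therefore, $|f^1(j,i)|=\sqrt\beta\,|g_{j,i}+\alpha s_{j,i}|\le2\sqrt\beta$. Elsewhere, $|f^1|\le\sqrt{2\beta}$ by the bound on the diagonal. The same argument applies to $f^2$, so $|f^1+f^2|\le4\sqrt\beta=\sqrt{\rho_0}$ everywhere. Applying (8) to the coordinate vectors gives $\rho\le\tau\le\rho_0$.

*(d) The gap.* For any $s$, take $w=s/(2\sqrt r)$, $\alpha=1/2$, and $\xi=0$ in both views. Each of the two functions has squared norm at most $1/2$. Both equal $\sqrt\beta\,s_{j,i}/2$ on $\mathcal X_0$ and vanish elsewhere, so they satisfy (1). Maximizing over $s$ gives

$$
W\ge\frac{\sqrt\beta}{2m}V,\qquad V=\sum_{x\in\mathcal X_0}|Y_x| .
$$

Put $n=m/(3r)$, which is at least $1$ by (6) and (10). For $x\in\mathcal X_0$, we have $EY_x^2=n$ and $EY_x^4\le n+3n^2\le4n^2$. Hölder's inequality gives $E|Y_x|\ge\sqrt n/2$. Thus $EV\ge r\sqrt n/2$, while $EV^2\le r^2n$.

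By the Paley–Zygmund inequality, $V\ge r\sqrt n/8$ with probability at least $9/64$. This event is independent of $\mathcal E$, so both hold with probability at least $0.98\cdot9/64>1/8$. On their intersection, $\rho\le\tau\le\rho_0$ and $W\ge c\sqrt{\rho_0r/m}$. Since $r\ge R/(28C_1)$, the proof is complete. ∎

*Proof of Proposition 1.* The lower bound follows from $E_\sigma\sigma^TG_\lambda\sigma=\operatorname{tr}G_\lambda$.

For the upper bound, write $Z(\theta)=Z_1(K^1)+Z_2(K^2)$, where each $Z_v$ is linear in the kernel and positive semidefinite. For a $u\times m$ matrix $A$, put

$$
T_A=\begin{pmatrix}I\\ \sqrt{\lambda u}\,A\end{pmatrix},\qquad M_v(A,K)=T_A^TZ_v(K)T_A .
$$

By Lemma 2,

$$
G_\lambda(\theta)\preceq M_1(A,K^1)+M_2(A,K^2)+A^TA, \tag{14}
$$

with equality for some $A$ depending on $\theta$. Let $\varphi(A,\theta)$ be the trace of the right-hand side. It is continuous, convex in $A$, and affine in the mixing weights, which range over a compact convex set. The minimax theorem [20] gives $\inf_A\max_\theta\varphi=\max_\theta\inf_A\varphi=\tau$.

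Fix $A$. Since the right-hand side of (14) is affine in the kernels, we can use the moment method of [5]. Let $q=\lceil\ln p\rceil$. Every unit vector $\mathbf v$ satisfies $E\langle\mathbf v,\sigma\rangle^{2q}\le(2q-1)!!\le q^q$. By the spectral decomposition and Minkowski's inequality, $(E(\sigma^TM\sigma)^q)^{1/q}\le q\operatorname{tr}M$ for every $M\succeq0$.

Each supremum over a convex hull is attained at one of its $p$ base kernels. Therefore

$$
E_\sigma\sup_K\sigma^TM_v(A,K)\sigma\le p^{1/q}q\max_K\operatorname{tr}M_v(A,K).
$$

As $p^{1/q}\le e$, summing over the two views gives $\mathcal C\le eq\max_\theta\varphi(A,\theta)$. Take the infimum over $A$. ∎

## 6. Discussion

**(1) Coregularized multiple kernel learning.** Writing $G_\lambda=G_0-(G_0-G_\lambda)$ and separating the diagonal of $G_0$ shows that $\mathcal C\le Q$. For $\zeta\le m$, Theorem 1 therefore implies (2) up to an absolute constant.

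The improvement can be arbitrarily large. Let $x=(x^1,x^2)$ be uniform on $\{\pm1\}^2$, and let $\gamma_1=\gamma_2=\lambda=1$ and $u=m$. Let view $v$ have the kernels $a\,x^vx'^v$ with $0\le a\le1$, so that $d=1$ and $B=2$. The zero kernels make the gain in $Q$ vanish, so the right-hand side of (2) is at least $\Lambda\sqrt{2/m}$.

On the other hand, with probability at least $1-2e^{-m/8}$, the unlabeled samples satisfy $|\sum_ix_i^1x_i^2|\le m/2$. For $f^v=c_vx^v$, constraint (1) then forces $c_1^2+c_2^2\le2/m$, so $\tau\le4/m$. For a margin loss and fixed $\delta$, Corollary 1 gives $\Delta=O(\Lambda\sqrt{\ln m}/m)$.

**(2) Supervised multiple kernel learning.** For $u=0$, the squared complexity has order at most $\tau+\rho d\ln(eB/\rho)$. This never exceeds a constant times $dB$, which is the order given by the chaos estimates [3, 4] up to logarithms. It is much smaller when $d$ is large and $\rho\ll B$. It also extends the form of the bound in [6] to all classes of finite pseudo-dimension. Proposition 1 recovers the order in [5] when $u=0$, and replaces $B$ by the coregularized trace in general.

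**(3) Coregularization with fixed kernels.** For singleton classes, $\mathcal C=\tau$. The leading term of (3) is then the complexity in [8], times $(1+\eta)\Lambda$. For margin losses, the confidence term of order $m^{-1/2}$ now shrinks with $\rho$ as well.

**(4) The cost of combining the methods.** If $\lambda u$ is held fixed, $\Psi(\rho)$ has an upper bound independent of $u$. If $\lambda>0$ and $\rho$ are held fixed, the additional cost grows at most like $d\ln u$ and saturates at $B/\rho$. In the saturated range, Theorem 2 gives classes of pseudo-dimension one whose gap has order $\Lambda\sqrt{B/m}$, although every single pair has complexity at most $\sqrt{\rho_0/m}$. Kernel selection can thus cancel, up to constants, the whole benefit that coregularization gives to each pair.

The optimality statement concerns the worst-case uniform gap for Lipschitz losses, under condition (6). We do not claim it for smaller $m$ or for each individual kernel class. For losses whose range is much smaller than $\Lambda\sqrt B$, bounds that exploit the range, such as [2], can be better.

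## 7. Conclusion

We have bounded the generalization gap of coregularized multiple kernel learning by the largest complexity of a single kernel pair plus a selection cost. The upper bound rests on a variational formula showing that the coregularized kernel matrix is Lipschitz in the original kernels. For pseudo-dimension $d$, the selection cost has order $\sqrt{\rho\Psi(\rho)/m}$, and explicit constructions with i.i.d. samples show that every part of $\Psi$ is needed.
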